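\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathcal E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}

\title{Asymptotically sharp cycle-slipping estimates for singularly perturbed
synchronization systems near the boundary of the hold-in range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Before a phase synchronization system locks, its phase error may slip several
cycles. We estimate their number for Volterra integro-differential equations
with a small parameter at the highest derivative, integrable kernel and forcing,
and a transfer function satisfying $|K(i\omega)-c|\le cR+\kappa|\omega|$. In the
main result the nonlinearity is $g-\beta$, where $g$ is $C^2$-smooth and
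periodic, with a single nondegenerate global maximum per period. The detuning
$\beta$ is close to this maximum, so the two equilibria lie at a small distance
of order $\ell$. In this regime the frequency-algebraic estimate of Smirnova,
Proskurnikov and Utina requires $R,\kappa=O(\ell^{3/2})$ and gives a bound of
order at least $\ell^{-3}$. We admit $R$ of order $\ell$ and $\kappa$ of order
$\ell^{1/2}$, below an explicit threshold, and obtain a bound of order
$\ell^{-1}$. It holds on an interval of the small parameter that does not depend
on $\ell$. If $g$ lies above its osculating parabola at the maximum, as the sine
does, then the threshold and the leading constant are asymptotically exact for
this class of linear parts, as $\ell$ and the small parameter tend to zero.
A non-asymptotic estimate with explicit constants is also given.
\end{abstract}

\section{INTRODUCTION}

A neglected fast mode enters the model of a circuit as a small parameter $\mu$
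at the highest derivative. An estimate of the transient process should therefore
be uniform in $\mu$. We study such estimates for phase synchronization systems,
which consist of a stable linear block and a $\Delta$-periodic nonlinearity. The
main example is the phase-locked loop (PLL).

Even when the phase error $\sigma(t)$ converges, it may first travel through many
periods. Following \cite{Stoker}, one says that fewer than $k$ cycles are slipped
if
\[
|\sigma(t)-\sigma(0)|<k\Delta\qquad\forall t\ge0 .
\]

Frequency-algebraic estimates of $k$ originate in \cite{EL}. Popov's method of a
priori integral indices carried them over to Volterra equations
\cite{LRS,PPS}. Our starting point is the paper \cite{SPU}, whose main result
(Theorem~4 there) treats the singularly perturbed equation. It combines a
frequency inequality with an algebraic condition and bounds $k$ for all
sufficiently small $\mu$. Estimates of this kind were developed and tightened in
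\cite{SP19,SPU19,EPS}. A different tool, Leonov's nonlocal reduction \cite{SP20},
uses the transfer function to the left of the imaginary axis, and hence the decay
rate of the kernel. To our knowledge, these works leave open which algebraic
condition is really needed under a given frequency inequality, and how many
cycles can then be slipped.

We answer both questions asymptotically near the boundary of the hold-in range,
where the stable and the unstable equilibrium are about to merge. For the
nonlinearity $\sin\sigma-\beta$ the answer is as follows. Put
$\ell=2\sqrt{2(1-\beta)}$, let $|K(i\omega)-c|\le cR+\kappa|\omega|$, fix the
$L^1$-size $a>0$ of the forcing, and fix a sufficiently large bound on $|K|/c$.
If $(2\pi R+\pi\kappa^2)/\ell$ stays below a constant smaller than one, then the
largest possible number of slipped cycles is
\[
\frac{(1+o(1))\,a}{\ell-2\pi R-\pi\kappa^2}\qquad(\ell\to0,\ c\mu\to0),
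\]
with no relation required between $\ell$ and $\mu$. If the same ratio stays above
a constant larger than one, some system of the class slips infinitely many
cycles. These statements are contained in Theorems~\ref{t3} and~\ref{t4}.
Theorems~\ref{t1} and~\ref{t2} give a non-asymptotic criterion, which admits $R$
and $\kappa$ of the same orders and has explicit, non-optimal constants. Far from
the boundary of the hold-in range the earlier estimates may be better than ours.

Truncation of signals combined with Parseval's identity is Popov's device, and
multiplication of the equation by periodic functions of the phase is standard
\cite{LRS}. We also use the Riccati substitution and the treatment of a potential
as a function plus a derivative, both familiar from spectral theory (see, e.g.,
\cite{DHS}). The new step is to compare, turn by turn, the filtered forcing that
a turn requires with the filtered signal that it feeds back. The extremal systems
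rest on a known mechanism: in an excitable system, the delayed echo of a pulse
can trigger the next pulse \cite{ZP,LK}.

\section{Problem setup}

Consider the equation
\begin{equation}\label{eq}
\mu\ddot\sigma(t)+\dot\sigma(t)=\alpha(t)+\rho\varphi(\sigma(t-h))
-\int_0^t\gamma(t-t')\varphi(\sigma(t'))\,dt'\qquad(t\ge0).
\end{equation}
Here $\mu,h\ge0$, $\rho\in\R$ and $\alpha,\gamma\in L^1(0,\infty)$. A continuous
initial function is given on $[-h,0]$, and $\dot\sigma(0)$ is given if $\mu>0$.
The function $\varphi$ is $C^1$-smooth and $\Delta$-periodic, has exactly two
zeros per period, both simple, and satisfies $\int_0^\Delta\varphi\le0$. We place
the origin of the phase at a maximum point of $\varphi$ and assume that, for some
$b>0$,
\begin{equation}\label{par}
\varphi(x)\ge m-\tfrac12bx^2\quad\forall x\in\R,\qquad m:=\varphi(0)=\max\varphi .
\end{equation}
For $\varphi\in C^2$ one may take $b=\max(-\varphi'')$. Put
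\[
f=-\varphi,\qquad f_0=f+m\ge0,\qquad A=\int_0^\Delta f_0,\qquad
\ell=2\sqrt{2m/b},\qquad\lambda=b\ell/2 .
\]
Thus $\ell$ is the distance between the roots of the parabola in \eqref{par}, and
$m=\lambda\ell/4$. For a sine-shaped characteristic $b=1$ and $A=\Delta=2\pi$.

The transfer function $K(p)=-\rho e^{-hp}+\int_0^\infty\gamma(t)e^{-pt}dt$ is
subject to the frequency inequality
\begin{equation}\label{F}
|K(i\omega)-c|\le cR+\kappa|\omega|\quad\forall\omega\in\R
\qquad(c>0,\ R,\kappa\ge0).
\end{equation}
The remaining data enter our estimates only through
\[
a=\mu|\dot\sigma(0)|+\int_0^\infty|\alpha|\,dt
+|\rho|\int_{-h}^0|\varphi(\sigma(t))|\,dt,\qquad
H=\sup_\omega|K(i\omega)/c-1| .
\]

Let us express \cite[Theorem 4]{SPU} in these terms. That theorem assumes
exponential decay of $\alpha$ and $\gamma$, the equality $\varphi(\sigma(0))=0$,
and $\max\varphi'=-\min\varphi'=:\varkappa$. Its frequency inequality, with
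positive parameters $\vartheta,\varepsilon,\delta,\tau$, is
$\tau\varkappa^{-2}\omega^2+\vartheta\operatorname{Re}K
-(\varepsilon+\tau)|K|^2\ge\delta$. This is equivalent to
\begin{equation}\label{Fold}
|K(i\omega)-c|^2\le c^2R^2+\kappa^2\omega^2,
\end{equation}
where
\[
c=\frac{\vartheta}{2(\varepsilon+\tau)},\qquad
R^2=1-\frac{4\delta(\varepsilon+\tau)}{\vartheta^2},\qquad
\kappa^2=\frac{\tau}{(\varepsilon+\tau)\varkappa^2},
\]
and so it implies \eqref{F}. The algebraic condition is the positive definiteness
of two $3\times3$ matrices, which contain a constant $q_0$ measuring the forcing.
Applying the Cauchy--Schwarz and Minkowski inequalities to the determinant of the
first matrix, one gets
\begin{equation}\label{old}
\sqrt{1-R^2}\int_0^\Delta|\varphi|\sqrt{1-\kappa^2\varphi'^2}
>\Big|\int_0^\Delta\varphi\Big|+\frac{q_0}{\vartheta k}.
\end{equation}
The integral index of \cite{SPU} alone cannot give more. Indeed, if the left side
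of \eqref{old} is less than $|\int_0^\Delta\varphi|$, the index stays bounded
above along the rotation
$\dot\sigma=c|\varphi|\sqrt{(1-R^2)/(1-\kappa^2\varphi'^2)}+\epsilon$ with small
$\epsilon>0$.

Now let $\varphi=g-\beta$, where $g\in C^2$ has a single nondegenerate global
maximum per period and $\beta\uparrow\max g$. Then
$\int|\varphi|-|\int\varphi|=O(\ell^3)$. Hence \eqref{old} forces
\begin{equation}\label{oldorder}
R=O(\ell^{3/2}),\qquad\kappa=O(\ell^{3/2}),\qquad
k\ge\mathrm{const}\cdot(q_0/\vartheta)\,\ell^{-3}.
\end{equation}
Our aim is to replace \eqref{old} by the condition that is optimal in this
regime.

\emph{Conventions.} The change of time $t\mapsto ct$ replaces $(c,\mu)$ by
$(1,c\mu)$ and preserves $R,\kappa,a,H$. So $c=1$ in all proofs. We write $F(p)q$
for the response of a causal filter $F$, with zero initial state, to an input
$q$. Equation \eqref{eq} becomes
\begin{equation}\label{red}
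\dot\sigma=\alpha_\mu+K(p)v,\qquad v=(1+\mu p)^{-1}f(\sigma),\qquad
\|\alpha_\mu\|_1\le a,
\end{equation}
where $\alpha_0=\alpha+\rho\varphi(\sigma(t-h))1_{t<h}$ and
$\alpha_\mu=\dot\sigma(0)e^{-t/\mu}+(1+\mu p)^{-1}\alpha_0$ for $\mu>0$. Note that
$-m\le v\le\max f$ and that $\sigma$ is uniformly continuous. The norms of
$L^2(\R)$ and $L^2(I)$ are denoted by $\|\cdot\|$ and $\|\cdot\|_I$, and
$x_\pm=\max(\pm x,0)$.

\section{Explicit estimate for the unperturbed equation}

Fix a solution and a time $T>0$. In all upper estimates, $v$ and all functions of
the phase are restricted to $[0,T]$ and extended by zero. We subtract from
$\sigma$ an absolutely continuous function $z$ with $z(0)=0$, chosen later, and
write
\begin{equation}\label{theta}
\theta=\sigma-z,\qquad\dot\theta=v+u,\qquad
\Theta(t)=\max_{[0,t]}\theta,\qquad\mathcal O=\{t\in[0,T]:\theta<\Theta\}.
\end{equation}
The second equality defines $u$. We have $\dot\Theta=0$ on $\mathcal O$, and
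$\dot\Theta=\dot\theta$ almost everywhere off $\mathcal O$. The increment of
$\theta$ over a component of $\mathcal O$ is zero, except for a component
containing $T$, where it is negative.

For a level $s\in(0,\Delta)$, mark the first times at which $\theta$ reaches the
points of $(s+\Delta\Z)\cap[\theta(0),\Theta(T)]$. The intervals between
consecutive marked times are called \emph{$s$-turns}.

For $\psi\in H^1(\R)$, a finite signed measure $q$ and $\nu>0$, put
\[
\E(\psi)=\frac1\lambda\int\Big(\dot\psi^2+\frac{\lambda^2}4\psi^2\Big)dt,\qquad
[q]_\nu^2=\iint e^{-\nu|t-t'|}q(dt)q(dt')=2\nu\|(p+\nu)^{-1}q\|^2 .
\]
We write $[q]=[q]_\lambda$. These norms satisfy
\begin{equation}\label{norm}
[q]\le\|q\|_1,\qquad[q]\le\sqrt{2/\lambda}\,\|q\|,\qquad
[q]_\nu\le[q']\ \text{ if }|q|\le q',\ \nu\ge\lambda .
\end{equation}
The next three lemmas serve both the unperturbed and the perturbed equation.

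\begin{lemma}\label{l1}
Let $\psi\in H^1(\R)$ vanish outside an interval of length $2l$, and let
$G=\coth(\lambda l/2)$. Then
\[
\sup\psi^2\le\E(\psi)/G,\qquad
\|2\psi\dot\psi\|^2\le\|\lambda\psi^2-2\psi\dot\psi\|^2\le2\lambda\E(\psi)^2/G .
\]
\end{lemma}

\begin{proof}
Let the interval be $[0,2l]$, let $\E=\E(\psi)>0$, and let $M(t)$ be the part of
$\E$ that comes from $[0,t]$. With the end values prescribed, the energy is
minimized by a hyperbolic sine. Therefore
\[
\psi^2(t)\le2M(t)\tanh\frac{\lambda t}2,\qquad
\psi^2(t)\le2(\E-M(t))\tanh\frac{\lambda(2l-t)}2 .
\]
The first bound is nondecreasing and the second is nonincreasing. They take a
common value $B$ at some $t_0\in(0,2l)$, so $\psi^2\le B$. Convexity of $\coth$
gives
\[
\E=\frac B2\Big(\coth\frac{\lambda t_0}2+\coth\frac{\lambda(2l-t_0)}2\Big)\ge BG .
\]
Use the first bound before $t_0$ and the second after $t_0$, with the hyperbolic
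tangents replaced by their values at $t_0$. This gives
$\int\psi^2dM\le B\E/2$. Finally, $\int\psi^3\dot\psi=0$, so
\[
\|\lambda\psi^2-2\psi\dot\psi\|^2=\|\lambda\psi^2\|^2+\|2\psi\dot\psi\|^2
=4\lambda\int\psi^2dM .\qedhere
\]
\end{proof}

\begin{lemma}\label{l2}
Let $\mu\ge0$, $s\in(0,\Delta)$ and $l_0>0$ satisfy
\begin{equation}\label{hyp}
f_0(x)\le\Big(1-\frac{\mu b\Delta}2\Big)\frac{bx^2}2\quad\forall x,\qquad
\frac\ell2\coth\frac{\lambda l_0}4\le
\min\Big\{s,\ \Delta-s-\frac{\mu b\Delta^2}8\Big\}.
\end{equation}
For an $s$-turn $I$ put $G_I=\coth\big(\frac\lambda2\max\{|I|,l_0\}\big)$. There
is $\psi\in H^1(\R)$, vanishing at distance $\ge l_0/2$ from $I$, such that
$\E(\psi)=G_I$ and
\begin{equation}\label{cost}
\ell G_I\le\int_I(u\psi^2-2z\psi\dot\psi)\,dt .
\end{equation}
Moreover, $|\psi|\le1$ and
$\|2\psi\dot\psi\|\le\|\lambda\psi^2-2\psi\dot\psi\|\le\sqrt{2\lambda G_I}$.
\end{lemma}

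\begin{proof}
Subtract a multiple of $\Delta$ from $\theta$ and $\sigma$, so that $\theta$ goes
from $s-\Delta$ to $s$ on $I=[t_-,t_+]$. Let $S(t)$ be $\sigma(t)$ clipped to
$[-\Delta/2,\Delta/2]$, and let $\psi>0$ solve $\dot\psi=-\frac b2S\psi$ on $I$.

Put $\chi=1-\mu b\Delta/2$ and $v_0=v+m$. By periodicity,
$f_0(\sigma)\le\chi bS^2/2$ and $0\le v_0\le\chi b\Delta^2/8$. Since
$\mu\dot v_0+v_0=f_0(\sigma)$, we have
$\frac d{dt}(\mu v_0\psi^2)\le(f_0(\sigma)-\chi v_0)\psi^2$. Hence
\[
\int_Iv_0\psi^2\le\frac b2\int_IS^2\psi^2+\frac{\mu b\Delta^2}8\psi^2(t_-).
\]
Next, $\sigma S\ge S^2$ gives
\[
\frac d{dt}(\theta\psi^2)\le(v_0-m+u)\psi^2-bS^2\psi^2-2z\psi\dot\psi .
\]
Integrating, we obtain
\[
s\psi^2(t_+)+\Big(\Delta-s-\frac{\mu b\Delta^2}8\Big)\psi^2(t_-)
+\int_I\Big(\frac b2S^2+m\Big)\psi^2\le\int_I(u\psi^2-2z\psi\dot\psi).
\]
The integrand on the left equals
$\frac\ell\lambda(\dot\psi^2+\frac{\lambda^2}4\psi^2)$. Continue $\psi$ on both
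sides by the energy-minimizing hyperbolic sines that vanish at distance $l_0/2$
from $I$. Their energies are $\frac12\coth(\lambda l_0/4)\psi^2(t_\pm)$. By
\eqref{hyp}, the left side is thus at least $\ell\E(\psi)$. It remains to
normalize $\psi$ and to apply Lemma~\ref{l1} with $l=\max\{|I|,l_0\}$.
\end{proof}

\begin{lemma}\label{l3}
Let $I_1,\dots,I_n$ be non-overlapping intervals and $G_j=\coth(\lambda|I_j|/2)$.

1) If $q$ consists of unit masses at their right ends, then $[q]^2\le\sum G_j$.

2) If a function $q\ge0$ vanishes outside them and $q_j=\int_{I_j}q$, then
$[q]^2\le\sum q_j^2(2+G_j)$.
\end{lemma}

\begin{proof}
Number the intervals from left to right and put $x_j=e^{-\lambda|I_j|}$. In case
1), the inequality of the arithmetic and geometric means gives
\[
[q]^2\le n+2\sum_{r\ge1}\sum_ix_{i+1}\cdots x_{i+r}
\le n+2\sum_{r\ge1}\sum_jx_j^r=\sum_jG_j .
\]
In case 2) put $w_j=1-x_j$. Then
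\[
\sum_jw_je^{-\lambda\operatorname{dist}(I_i,I_j)}
\le w_i+2\lambda\int_0^\infty e^{-\lambda t}dt=w_i+2 .
\]
Since $2q_iq_j\le q_i^2w_j/w_i+q_j^2w_i/w_j$, we get
$[q]^2\le\sum q_i^2(1+2/w_i)$. Finally, $2/w_i=1+G_i$.
\end{proof}

Put $L=\max|\varphi'|+2\lambda$, $A_+=\int_0^\Delta f_+$ and
\[
\Gamma=\frac R\ell\Big(\sqrt3\,\Delta+\frac{2L}b\Big)
+\kappa\Big(\sqrt{\frac{bA}\ell}+L\Big),\qquad
Z=\frac{a+3R\Delta+\kappa\sqrt{2bA\ell}}{\ell(1-\Gamma)},\qquad
W=Z\sqrt{\frac\ell b}.
\]

\begin{theorem}\label{t1}
Let $\mu=0$, let \eqref{par} and \eqref{F} hold, and let $\Gamma<1$. Then every
solution converges to a zero of $\varphi$. If $-\Delta/2<\sigma(0)\le\Delta/2$,
which by periodicity is no restriction, then for all $t\ge0$
\begin{equation}\label{expl}
|\sigma(t)|\le
\Big(\frac32+\Big\lfloor\max\Big\{Z^2,\frac{L^2W^2}{4A_+}\Big\}\Big\rfloor\Big)\Delta
+a+\Big(HW\big(\sqrt{A(Z^2+2)}+LW\big)\Big)^{1/2}.
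\end{equation}
\end{theorem}

\begin{proof}
Take $z=(p+\lambda)^{-1}(\alpha_0+(K-1)v)$, so that $u=\lambda z$. Put
$Z_T=\sqrt{b/\ell}\,\|z\|$. By Parseval's identity and \eqref{F},
\begin{equation}\label{loop}
\ell Z_T\le a+R[v]+\kappa\sqrt{b\ell}\,\|v\| .
\end{equation}
We have $0<\max f\le b(\Delta^2-\ell^2)/8=:\Delta/l_0$. With this $l_0$ and
$s=\Delta/2$, condition \eqref{hyp} holds, because
$\operatorname{artanh}x\le x/(1-x^2)$ for $x=\ell/\Delta$. Lemma~\ref{l2} gives
$\ell G_I\le\|z\|_I\sqrt{2\lambda G_I}$. So the number $n$ of turns satisfies
\begin{equation}\label{count}
n\le\sum_IG_I\le Z_T^2 .
\end{equation}

We now bound the two norms of $v$ in \eqref{loop}. If $x_2\le x_1$, then
$\int_{x_1}^{x_2}f\le m\Delta\le A$. Also $\Theta(T)-\theta(0)\le(n+2)\Delta$.
Therefore
\[
\int_0^Tf(\theta)\dot\theta\le A(n+2),\qquad
\int_{\mathcal O}f(\theta)\dot\theta\le m\Delta .
\]
Since $|\dot\theta-f(\theta)|\le(L-\lambda)|z|$ and $v=\dot\theta-\lambda z$, it
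follows that
\begin{equation}\label{v2}
\|v\|\le\sqrt{A(Z_T^2+2)}+L\|z\|,\qquad
\|v\|_{\mathcal O}\le\sqrt{m\Delta}+L\|z\|_{\mathcal O}.
\end{equation}
Let $q=\min\{\dot\Theta,\max f\}$. Then $q=0$ on $\mathcal O$, and
$|v-q|\le\lambda|z|$ off $\mathcal O$. By \eqref{norm},
\[
[v-q]\le\sqrt{2/\lambda}\,\big(\sqrt{m\Delta}+L\|z\|\big)\le\Delta+2LZ_T/b .
\]
The mass of $q$ is at most $\Delta\min\{1,|I|/l_0\}$ on a turn $I$, and at most
$2\Delta$ outside the turns. The function $t^2\coth(\lambda t/2)$ increases, so
Lemma~\ref{l3} and \eqref{count} give $[q]\le\sqrt3\,\Delta Z_T+2\Delta$. Thus
the right side of \eqref{loop} is at most $\ell(1-\Gamma)Z+\ell\Gamma Z_T$. Hence
$Z_T\le Z$ and $\|z\|\le W$.

Now $\theta(T)\le(n+\frac32)\Delta$ with $n\le Z^2$. In the other direction,
$f_+(\theta)\dot\theta\ge-L^2z^2/4$. So $\theta(T)$ lies at most $L^2W^2/(4A_+)$
complete periods below $\theta(0)$. The part of $z$ produced by $\alpha_0$ is
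bounded by $a$. The remaining part $z_1$ also obeys the bound in \eqref{loop}, so
$\|z_1\|\le W$, and
\[
\sup z_1^2\le\|z_1\|\,\|\dot z_1\|\le WH\|v\| .
\]
This proves \eqref{expl} at $t=T$. Finally, \eqref{v2} shows that the uniformly
continuous function $\varphi(\sigma)$ belongs to $L^2(0,\infty)$. It tends to
zero, and $\sigma$ converges.
\end{proof}

\section{Example}

The delayed PLL examined numerically in \cite{SPU} is
\[
\ddot\sigma(t)+10\dot\sigma(t)+\varphi(\sigma(t-0.1))
+0.04\tfrac d{dt}\varphi(\sigma(t-0.1))=0,
\]
with $\varphi(\sigma(0))=0$ and
$\dot\sigma(0)+0.04\varphi(\sigma(-0.1))=0.1\beta$. With our choice of the origin,
$\varphi(\sigma)=\cos\sigma-\beta$. This is \eqref{eq} with $\mu=0$ and
\[
K(p)=0.1\,\frac{1+0.04p}{1+0.1p}\,e^{-0.1p}.
\]
Inequality \eqref{F} holds with $c=0.1$, $R=0$ and $\kappa=0.016$, and $H\le2$.
The forcing is $0.1\beta e^{-10t}$ plus the response to the initial function, so
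$a\le0.01\beta+0.01(1+\beta)\le0.03$.

Let $0.9\le\beta\le0.9995$. Then $0.0632<\ell<0.895$, $L=1+\ell$ and $A_+>5$. It
follows that $\Gamma<0.19$, $Z<0.87$ and $W<0.22$. We may take
$|\sigma(0)|=\arccos\beta<0.46$. Theorem~\ref{t1} gives $|\sigma(t)|<3\pi+1.5$,
and hence $|\sigma(t)-\sigma(0)|<4\pi$. So at most one cycle is slipped throughout
this range of $\beta$. The bounds reported in \cite{SPU} are $1$, $2$ and $5$
cycles for $\beta=0.9$, $0.92$ and $0.95$.

\section{Sharp estimate for the singularly perturbed equation}

Theorem~\ref{t1} extends at once to an explicit interval of $\mu$.

\begin{theorem}\label{t2}
Let \eqref{par} and \eqref{F} hold, let $\Gamma<1$, and let
$0<c\mu<(1-\Gamma)/(\sqrt{bA/\ell}+L)$. Then the conclusions of Theorem~\ref{t1}
hold for \eqref{eq}, with $\kappa+c\mu$ in place of $\kappa$ and $H+1$ in place
of $H$.
\end{theorem}

\begin{proof}
By \eqref{red}, $\sigma$ solves an unperturbed equation with forcing $\alpha_\mu$
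and transfer function $K_\mu=K/(1+\mu p)$. On the imaginary axis
$|K_\mu-1|\le|K-1|+\min\{1,\mu|\omega|\}$.
\end{proof}

This interval shrinks as $\ell\to0$, and the constants in $\Gamma$ are not
optimal. The main theorem removes both defects. From now on we assume:

\medskip\noindent
(G) \emph{$\varphi=g-\beta$ with $\beta<g(0)$, where $g$ is a fixed
$\Delta$-periodic $C^2$-function. Its global maximum is attained only on
$\Delta\Z$, $g''(0)<0$, and $g(x)\ge g(0)-bx^2/2$ for all $x$.}
\medskip

\noindent
Then $f_0$ and $A$ do not depend on $\beta$. Put
\[
X=\frac{\Delta R}\ell,\qquad Y=\frac{bA\kappa^2}{2\ell}.
\]

\begin{theorem}\label{t3}
Assume (G) and let $\eta\in(0,1)$. There are $\ell_*,\mu_*,C>0$, depending only
on $g,b,\eta$, with the following property. Suppose that $\ell\le\ell_*$,
$0\le c\mu\le\mu_*$, and

1) the frequency inequality \eqref{F} holds;

2) $X+Y\le1-\eta$.

\noindent
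Then every solution of \eqref{eq} converges to a zero of $\varphi$, and
\begin{equation}\label{main}
\sup_{t\ge0}\frac{|\sigma(t)-\sigma(0)|}\Delta\le
\frac{(1+\eta)\,a}{\ell-\Delta R-\frac12bA\kappa^2}+C(1+a^2+H).
\end{equation}
\end{theorem}

We first fix the setting of the proof. Multiplying $b$ by a factor close to one
changes $\ell,X,Y$ by factors close to one. Since $\eta$ is arbitrary, we may
therefore assume that $f_0(x)\le b_0x^2/2$ with some $b_0<b$. Below, $C$ and
$c_0$ denote positive constants depending only on $g,b,b_0,\eta$. The symbol
$o(\cdot)$ refers to $\ell+\mu\to0$ and is uniform in all other data, including
$T$. We always take $\ell$ and $\mu$ small. Condition 2) gives $R\le C\ell$ and
$\kappa\le C\sqrt\ell$.

Since $\max f_0<b\Delta^2/8$, we can fix $l_0$ with
$8/(b\Delta)<l_0<\Delta/\max f_0$. As $\ell\to0$,
\[
\frac\ell2\coth\frac{\lambda l_0}4\to\frac4{bl_0}<\frac\Delta2 .
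\]
So \eqref{hyp} holds for all $s$ in a fixed closed interval
$\mathcal J\subset(0,\Delta)$ around $\Delta/2$.

Put $\omega_0=\ell^{1/4}$ and $\nu=\ell^{3/4}$. In \eqref{theta} choose
\[
z=(p+\nu)^{-1}(K-1)v,\qquad\text{so that}\quad u=\alpha_\mu+\nu z .
\]
Let
\[
U=1+a,\qquad N=\frac{\Theta(T)-\theta(0)}\Delta,\qquad
D=U^2+N+\frac{\|z\|^2}\ell .
\]
Let $d(x)$ be the distance from $x$ to the zeros of $f$. The two zeros near the
origin lie on opposite sides of it, at distances of order $\ell$. Near the origin
$f$ is the product of the corresponding linear factors and a function lying
between two positive constants. Away from $\Delta\Z$ we have $f\ge c_0$. Hence
\begin{equation}\label{shape}
c_0d(\ell+d)\le|f|\le Cd(\ell+d),\qquad|f'|\le C(\ell+d),\qquad f_-\le C\ell d .
\end{equation}

The next lemma bounds the signal $v$ in terms of the turns.

\begin{lemma}\label{l4}
We have
\begin{equation}\label{gain1}
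\|d(\sigma)\|^2\le CD,\qquad\theta(T)-\theta(0)\ge-CU-o(D),\qquad
\|v\|^2\le AN+CU+o(D).
\end{equation}
Moreover, there is $s\in\mathcal J$ such that the family $\mathcal T$ of
$s$-turns of length at least $l_0$ satisfies
\begin{equation}\label{gain2}
N\le\#\mathcal T+CU+o(D),\qquad
\sup_{\omega\ge\lambda}[v]_\omega\le
\Delta\Big(\sum_{I\in\mathcal T}G_I\Big)^{1/2}+CU+o(\sqrt D).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} Put $\theta_1=\theta+\mu v$ and $\zeta=z-\mu v$. Then
$\sigma=\theta_1+\zeta$ and $\dot\theta_1=f(\sigma)+u$. The periodic function
$\chi=f/(\ell+d)^2$ satisfies $|\chi|\le Cd/(\ell+d)$ and $\chi f\ge c_0d^2$. Its
mean $\bar\chi$ lies in $[c_0,C]$, since in each period $\chi$ is negative only on
an interval of length $O(\ell)$. By Taylor's formula and \eqref{shape},
\[
\chi(\theta_1)\dot\theta_1\ge c_0d(\theta_1)^2
-Cd(\theta_1)\big(|\zeta|+\nu|z|/\ell\big)-C\zeta^2-C|\alpha_\mu| .
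\]
Here $(\nu/\ell)^2\|z\|^2\le\sqrt\ell\,D$. Also
$\|v\|\le\|f(\sigma)\|\le C(\|d(\theta_1)\|+\|z\|+\mu\|v\|)$, whence
$\|v\|\le C(\|d(\theta_1)\|+\|z\|)$. We integrate and absorb the term
$\mu^2\|v\|^2$:
\[
c_0\|d(\theta_1)\|^2\le\bar\chi\,(\theta(T)-\theta(0))+CU+o(D).
\]
This gives the first two claims in \eqref{gain1}. It also gives
$\|d(\theta)\|^2+\|f(\theta_1)\|^2\le CD$ and $\|\zeta\|=o(\sqrt D)$. The third
claim follows from $\int_0^Tf(\theta_1)\dot\theta_1\le AN+C$ and the identity
\[
f(\sigma)^2=f(\theta_1)\dot\theta_1+(f(\sigma)-f(\theta_1))f(\sigma)-f(\theta_1)u .
\]

\emph{Step 2.} Call $q$ negligible if $[q]\le CU+o(\sqrt D)$. By \eqref{norm},
$|u|$ is negligible. So is $v_-$, because
$\|v_-\|\le\|f_-(\sigma)\|\le C\ell\sqrt D$. For $\omega\ge\lambda$ we have
$[v]_\omega\le[v_+]+[v_-]\le[v]+2[v_-]$. It is therefore enough to bound $[v]$.

Fix a continuous periodic function $\varpi\ge0$ with mean one, supported in
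$\mathcal J+\Delta\Z$. The function $\Pi(x)=\int_0^x(1-\varpi)$ is periodic. Let
$\Pi_1$ be $\Pi$ clipped to $[-C\ell,C\ell]$, with $C$ so large that
$\Pi_2=\Pi-\Pi_1$ vanishes at the zeros of $f$. Then $|\Pi_2|\le Cd$. On $[0,T]$,
\begin{equation}\label{dec}
v=-u+\tfrac d{dt}\Pi_2(\theta)+\tfrac d{dt}\Pi_1(\theta)
+\varpi(\theta)\dot\theta\,1_{\mathcal O}+\varpi(\Theta)\dot\Theta .
\end{equation}
We show that the three middle terms are negligible.

The first of them differs from the distributional derivative of
$\Pi_2(\theta)1_{[0,T]}$ by two bounded point masses. Its norm is thus at most
$C+\sqrt{2\lambda}\,\|\Pi_2(\theta)\|\le C+C\sqrt{\ell D}$.

Let $q$ be the second, and let $q^*=(p+\lambda)^{-1}q$. Integration by parts gives
$|q^*|\le C\ell$. By \eqref{shape} and Step 1, $|q|\le C(|v|+|u|)\le q_1+q_2$,
where $\|q_1\|_1\le CD$ and $\|q_2\|\le C\ell\sqrt D$. Since
$\|q^*\|=[q]/\sqrt{2\lambda}$,
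\[
[q]^2=2\int qq^*\le C\ell D+C\sqrt{\ell D}\,[q] .
\]
Hence $[q]\le C\sqrt{\ell D}$.

Now let $q$ be the third. Then $\int q\le0$, so $\|q\|_1\le2\int q_-$. We have
$q_-\le C(m+|u|)$. The set where $\varpi(\theta)>0$ has measure at most
$C\|d(\theta)\|^2\le CD$. Therefore
\[
\|q\|_1\le C(\ell^2D+\nu\sqrt D\,\|z\|+a)\le C(\ell^{5/4}D+a).
\]
Since $v$ is bounded, $|q|\le q'+C|u|$ with $q'=\min\{|q|,C\}$. By \eqref{norm},
$[q']\le\|q\|_1$ and $[q']\le C\sqrt{\|q\|_1/\ell}$. Use the first bound if
$a\ge\ell^{5/4}D$, and the second otherwise. This gives
$[q']\le C(a+\ell^{1/8}\sqrt D)$.

\emph{Step 3.} Let $\mathfrak n_s$ be the sum of unit masses at the times marked
for the level $s$. By a change of variables, the last term of \eqref{dec} is the
measure $\int_{\mathcal J}\varpi(s)\mathfrak n_s\,ds$. By Minkowski's inequality
its norm is at most $\Delta[\mathfrak n_s]$ for some $s\in\mathcal J$. Fix this
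$s$.

On an $s$-turn $I$ with $|I|<l_0$ we have
$\int_I|u|\ge\Delta-l_0\max f_0>0$. The number of such turns is therefore at most
$C(a+\nu^2\|z\|^2)$, which proves the bound on $N$. The kernel
$e^{-\lambda|t-t'|}$ changes by a bounded factor when $t$ and $t'$ move by at most
$l_0$. So the unit masses at the right ends of these turns have joint norm at most
$C[|u|]$ and are negligible. The mass at the first marked time is negligible too.
Lemma~\ref{l3} applies to the remaining masses and gives \eqref{gain2}.
\end{proof}

Next we bound each turn in terms of the forcing. Call $I\in\mathcal T$
\emph{short} if $|I|\le\omega_0^{-2}$, and \emph{long} otherwise. Divide each long
turn into cells with lengths in $[1/\omega_0,2/\omega_0]$, and let $\bar z$ be the
average of $z$ on each cell. Put $y=\nu(p+\lambda)^{-1}z$ and
\[
a_I=\frac1\ell\int_I|\alpha_\mu|,\qquad P_I=\frac{\sqrt{2\lambda}}\ell\|y\|_I,\qquad
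Q_I=\frac{\sqrt\lambda}\ell\|z\|_I,\qquad S_I=\frac{\sqrt\lambda}\ell\|\bar z\|_I .
\]
The numbers $P_I$ and $Q_I$ measure the slow and the fast part of the feedback.

\begin{lemma}\label{l5}
For $I\in\mathcal T$,
\begin{align*}
\tfrac12G_I&\le a_I+(1+o(1))Q_I^2&&\text{if $I$ is short,}\\
(1-o(1))G_I&\le a_I+Q_I^2+\sqrt{G_I}\,(P_I+4S_I)&&\text{if $I$ is long.}
\end{align*}
\end{lemma}

\begin{proof}
Take $\psi$ from Lemma~\ref{l2} and write $G=G_I$. Let $I$ be short. Then
$\nu|I|\le\omega_0$, and $\|\psi^2\|\le2|I|\,\|2\psi\dot\psi\|$ by Poincar\'e's
inequality. So \eqref{cost} gives
\[
G\le a_I+(1+2\omega_0)Q_I\sqrt{2G}\le a_I+\tfrac12G+(1+2\omega_0)^2Q_I^2 .
\]

Let $I$ be long and put $B=\sqrt{\lambda G}$. Then $\|\dot\psi\|\le B$ and
$B^2\le\lambda+2/|I|\le C\omega_0^2$. At the ends of $I$ we have
$|\psi|\le\sqrt{l_0}\,B$. Let $\psi_1$ be the piecewise linear interpolant of
$\psi$ on the cells. Let $\phi$ be the same interpolant with its values at the two
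ends of $I$ replaced by zero, extended by zero outside $I$. Then $|\phi|\le1$ and
\[
\|\dot\phi-\dot\psi_1\|_I\le CB\sqrt{\omega_0},\qquad
\|\psi-\phi\|_I\le CB/\omega_0,\qquad
\sup_I|\psi-\phi|\le CB/\sqrt{\omega_0}=o(1).
\]
The oscillation of $\psi$ on a cell is also $o(1)$.

Define $x\in[0,1]$ by $\|\dot\psi-\dot\psi_1\|_I^2=(1-x)B^2$. The function
$\dot\psi_1$ is the orthogonal projection of $\dot\psi$ onto the step functions.
Therefore
$\|\dot\psi_1\|_I^2+\frac{\lambda^2}4\|\psi\|_I^2\le xB^2$, and so
$\E(\phi)\le(x+o(1))G$. Lemma~\ref{l1}, applied to $\phi$ with $l=|I|$, gives
\[
\sup_I\psi^2\le x+o(1),\qquad
\|\lambda\phi^2-2\phi\dot\phi\|\le(x+o(1))\sqrt2\,B .
\]
We now split the right side of \eqref{cost}, using $\nu z=\dot y+\lambda y$:
\begin{align*}
\int_I\alpha_\mu\psi^2&\le(x+o(1))\ell a_I,\\
\int_I\nu z\phi^2=\int_Iy(\lambda\phi^2-2\phi\dot\phi)
&\le(x+o(1))\sqrt2\,B\|y\|_I,\\
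\int_I\nu z(\psi^2-\phi^2)&\le C(\nu/\omega_0)B\|z\|_I=o(1)B\|z\|_I,\\
-2\int_Iz\psi(\dot\psi-\dot\psi_1)&\le\big(2\sqrt{x(1-x)}+o(1)\big)B\|z\|_I,\\
-2\int_Iz\psi\dot\psi_1&\le2B\|\bar z\|_I+o(1)B\|z\|_I .
\end{align*}
In the last line $\psi$ was replaced by its cell averages. Add these bounds and
divide by $\ell G$. With $P=a_I/G+P_I/\sqrt G$ and $Q=Q_I/\sqrt G$, we get
\[
1\le xP+2Q\sqrt{x(1-x)}+o(1)(P+Q)+2S_I/\sqrt G .
\]
If $P+Q^2\ge1$, there is nothing to prove. Otherwise $P,Q\le1$ and
\[
xP+2Q\sqrt{x(1-x)}\le\tfrac12\big(P+\sqrt{P^2+4Q^2}\big)\le\tfrac12(P+1+Q^2).
\]
Hence $1-o(1)\le P+Q^2+4S_I/\sqrt G$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Let $G'$ and $G''$ be the sums of $G_I$ over the long and the short turns, and put
$E=G'+G''/2$. Short turns have $G_I\ge2/(\lambda|I|)\ge2$, so
$\#\mathcal T\le E$.

Put $w=\omega_0(p+\omega_0)^{-1}z$. Parseval's identity and \eqref{F} give
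\begin{equation}\label{freq}
\begin{gathered}
\|z\|\le\frac{R[v]_\nu}{\sqrt{2\nu}}+\kappa\|v\|,\qquad
\|y\|\le\frac{R[v]}{\sqrt{2\lambda}}+\kappa\sqrt{\frac\nu2}\,[v]_\nu,\\
\|w\|\le\frac{R[v]_\nu}{\sqrt{2\nu}}+\kappa\sqrt{\frac{\omega_0}2}\,[v]_{\omega_0}.
\end{gathered}
\end{equation}
By Lemma~\ref{l4}, the three bracket norms are at most $C\sqrt{E+D}$, and
\[
N\le E+CU+o(D),\qquad\|v\|^2\le AE+CU+o(D).
\]
Since $R/\sqrt\nu=o(\sqrt\ell)$, the first bound in \eqref{freq} now yields
$D\le C(E+U^2)+o(D)$. As $D$ is finite, $D\le C(E+U^2)$. Substituting this and
\eqref{gain2} into \eqref{freq}, we obtain
\[
\sum Q_I^2\le(Y+o(1))E+CU^2,\qquad
\Big(\sum P_I^2\Big)^{1/2}\le X\sqrt{G'+G''}+o(\sqrt E)+CU,
\]
and $\|w\|^2=o(\ell)(E+U^2)$.

Since $z=w+\dot w/\omega_0$, on a cell $J$ we have $|\bar z|\le3\sup_J|w|$. Also
$|J|\sup_Jw^2\le\int_J(w^2+2|J||w\dot w|)$. Both $\|w\|$ and
$\|\dot w\|/\omega_0$ are at most $\|z\|$. Summing over the cells gives
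$\sum\|\bar z\|_I^2\le45\|w\|\,\|z\|$, that is, $\sum S_I^2=o(E+U^2)$.

Now add the inequalities of Lemma~\ref{l5}. Use the Cauchy--Schwarz inequality and
\[
\sqrt{G'(G'+G'')}\le G'+G''/2=E .
\]
The result is
\[
(1-X-Y-o(1))E\le a/\ell+CU\sqrt E+CU^2 .
\]
We have $CU\sqrt E\le\eta^2E/10+C'U^2$ and $1-X-Y\ge\eta$. So, for small $\ell$
and $\mu$,
\[
E\le\frac{(1+\eta/2)\,a}{\ell(1-X-Y)}+CU^2 .
\]
By Lemma~\ref{l4}, $|\theta(T)-\theta(0)|/\Delta\le(1+o(1))E+CU^2$. Further,
\[
z(T)^2\le\|z\|\,\|\dot z\|\le H\|z\|\,\|v\|\le CH\sqrt\ell\,D,
\]
so $|z(T)|\le CH+o(D)$. Since $T$ is arbitrary, \eqref{main} follows. Finally, $D$
is bounded uniformly in $T$, so $d(\sigma)\in L^2(0,\infty)$. By uniform
continuity $d(\sigma(t))\to0$, and $\sigma$ converges.
\end{proof}

The last theorem shows that neither condition 2) nor the leading term of
\eqref{main} can be improved when $b=-g''(0)$. This remains so under the stronger
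frequency inequality and the decay assumptions of \cite{SPU}.

\begin{theorem}\label{t4}
Assume (G) with $b=-g''(0)$, and let $\eta\in(0,1)$. There are $\ell_*,\mu_*>0$,
depending only on $g$ and $\eta$, with the following property. For
$\ell\le\ell_*$, $c>0$ and $R,\kappa\ge0$, there is a linear part that satisfies
\eqref{Fold} and $H\le1+(bA)^{-1/2}$, and has a piecewise continuous,
exponentially decaying kernel. For this linear part, every $\mu$ with
$0\le c\mu\le\mu_*$, and the solution starting at rest at a zero of $\varphi$ with
$\varphi'>0$, the following holds.

1) If $X+Y\ge1+\eta$, then some continuous, compactly supported $\alpha$ with
$a=2\ell$ gives $\sigma(t)\to+\infty$.

2) If $X+Y<1+\eta$, then for each $n\in\mathbb N$ some such $\alpha$ with
$a=2\ell+n\ell(1+\eta-X-Y)$ gives $\sup_t(\sigma(t)-\sigma(0))\ge n\Delta$.
\end{theorem}

\begin{proof}
In case 1), decrease $R$ and $\kappa$ so that $X+Y=1+\eta$. In both cases put
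$\zeta=1+\eta-X-Y\ge0$. Take $\rho=-1$, $h=0$, $T_0=\ell^{-3}$ and
\begin{equation}\label{echo}
K(p)=1+\frac{R-\kappa p}{(1+\sqrt\ell\,p)^2}\,e^{-T_0p}.
\end{equation}
Then \eqref{Fold} holds, and $H\le R+\kappa/(2\sqrt\ell)\le1+(bA)^{-1/2}$.

In this proof the signals are not truncated. Let
$\tilde v=e^{-T_0p}(1+\sqrt\ell\,p)^{-2}v$. The kernel of this filter is a
probability density, so $-m\le\tilde v\le\max f$. Put
\[
V=\kappa(\tilde v+m)+\mu(v+m),\qquad\theta=\sigma+V .
\]
Then $0\le V=o(1)$, and \eqref{red} becomes
\begin{equation}\label{low}
\dot\theta=f(\theta-V)+R\tilde v+\alpha_\mu .
\end{equation}
We may take $\sigma(0)=-(1+o(1))\ell/2$. Let $t_j$, $j\ge0$, be the first time at
which $\theta=(j+\frac12)\Delta$. Fix a continuous probability density $\varrho$
supported in $[0,1]$, and set
\[
\alpha(t)=2\ell\varrho(t)+\zeta\ell\sum_{0\le j<n}\varrho(t-t_j-T_0).
\]
By causality this defines $\alpha$ step by step; in case 1) the sum is absent. As
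long as $\alpha\le1$, the speed $\dot\theta$ is bounded and the $t_j$ are
uniformly separated, so $\alpha\le C\ell$. Hence $0\le\alpha_\mu\le C\ell$ at all
times, and
\begin{equation}\label{lim}
\dot\theta=f_0(\theta)+o(1).
\end{equation}
It suffices to prove that $t_0<\infty$, and that $t_j<\infty$ implies
$t_{j+1}<\infty$. The latter is needed for all $j$ in case 1) and for $j<n$ in
case 2). By \eqref{lim}, the levels $(j+\frac12)\Delta$ are crossed only upwards.

\emph{The equation near the equilibria.} Choose $b_1<b$ close to $b$, and
$r_0\in(0,\Delta/4)$ such that $f_0(x)\ge b_1x^2/2$ for $|x|\le2r_0$. Let
$x=\theta-(j+1)\Delta$, where $j=-1$ corresponds to the first step. By
\eqref{lim}, $\dot\theta\ge c_0$ at distance at least $r_0$ from $\Delta\Z$. So we
only need to show that $x$ reaches $r_0$. Suppose that it does not. For
$|x|\le r_0$, \eqref{low} gives
\begin{equation}\label{ric}
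\dot x+b_1Vx\ge\tfrac12b_1x^2-(1+R)m+\Lambda,\qquad
\Lambda:=\tfrac12b_1V^2+R(\tilde v+m)+\alpha_\mu\ge0 .
\end{equation}
Put $x_0=(1+\eta/2)\ell/2$. Since $m=b\ell^2/8$ and $b_1$ is close to $b$,
\begin{equation}\label{drift}
\tfrac12b_1x^2-(1+R)m\ge c_0x^2\qquad\text{for }|x|\ge x_0 .
\end{equation}
For $-r_0\le x\le-x_0$ this gives $\dot x\ge c_0x^2$, because $V\ge0$. Therefore
$x\ge-x_0$ for all $t\ge t_j+C\ell^{-2}$. In the first step this holds for all
$t\ge0$.

\emph{The size of the echo.} Let $\theta_*$ solve $\dot\theta_*=f_0(\theta_*)$,
$\theta_*(0)=\Delta/2$. Then $\int_\R\dot\theta_*=\Delta$ and
$\int_\R\dot\theta_*^2=A$. By \eqref{lim} and Gronwall's inequality, as
$\ell+\mu\to0$ we have $t_0\to\infty$ and $\theta(t_j+t)-j\Delta\to\theta_*(t)$.
The convergence is locally uniform in $t$ and uniform in $j$. The time constants
$\mu$ and $\sqrt\ell$ tend to zero, so
$\tilde v(t_j+T_0+t)\to\dot\theta_*(t)$ in the same sense.

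Fix a large $T_1\ge2$ and put $t_*=t_j+T_0-T_1$. The integrals of the three terms
of $\Lambda$ over $[t_*,t_*+2T_1]$ are at least $\ell Y$, $\ell X$ and
$\ell\zeta$, up to factors as close to one as we wish. Hence
\begin{equation}\label{kick}
\int_{t_*}^{t_*+2T_1}\Lambda\,dt\ge(1+3\eta/4)\ell .
\end{equation}
In the first step \eqref{kick} holds with $t_*=0$, owing to the term
$2\ell\varrho$.

\emph{The next slip.} By our supposition, $\theta$ varies by at most $C$ after the
time $t_j-T_1$ (after the time $0$ in the first step). Integrate \eqref{low},
using $f(\theta-V)=v+\mu\dot v$. We find that $\int(v+m)\le C$ over every later
interval of length $O(1/\ell)$. The integrals of $\tilde v$ and of $v(\cdot-T_0)$
over any interval differ by $O(\sqrt\ell)$. Consequently
\[
1\le M(t):=\exp\Big(b_1\int_{t_*}^tV\Big)\le1+o(1)\qquad
\text{for }0\le t-t_*=O(1/\ell).
\]
Multiply \eqref{ric} by $M$ and use \eqref{kick}. At $t=t_*+2T_1$ we get
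\[
Mx\ge-x_0+(1+3\eta/4)\ell-O(\ell^2)\ge(1+3\eta/4)\ell/2 .
\]
From then on $x\ge x_0$ and $\frac d{dt}(Mx)\ge\frac12c_0(Mx)^2$ by
\eqref{drift}. So $Mx$ blows up within a time $O(1/\ell)$, which contradicts
$x<r_0$.
\end{proof}

Theorems~\ref{t3} and~\ref{t4} together give the asymptotic formula stated in the
Introduction. They also show that the gain over \cite{SPU} is not a matter of
choosing the parameters better. Take the system \eqref{echo} with $X=Y=1/3$, to
which Theorem~\ref{t3} applies. For this system
$|K(0)-K(i\pi\ell^3)|=2R+O(\ell^3)$ is of order $\ell$. If \eqref{Fold} and
\eqref{old} held with any values of $\vartheta,\varepsilon,\delta,\tau$, then by
\eqref{oldorder} this difference would be $O(\ell^{3/2})$.

\section{CONCLUSION}

We have estimated cycle slipping in singularly perturbed Volterra equations under
the frequency inequality \eqref{F}. For characteristics satisfying (G), close to
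the boundary of the hold-in range, the condition
$\Delta R+\frac12bA\kappa^2\le(1-\eta)\ell$ guarantees locking and the bound
\eqref{main}. The admissible interval of the small parameter does not depend on
the detuning. When $b=-g''(0)$, in particular for the sine, the condition and the
leading term of the bound are asymptotically exact over the class of linear parts
defined by \eqref{F}. An individual system of the class may behave better. The
constants $\ell_*,\mu_*,C$ of the main theorem have not been computed; for
numerical work Theorems~\ref{t1} and~\ref{t2} are available.

\end{document}
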